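# Matching Approximation and NP-Hardness Bounds for Sparse Collaborative Regression with Orthonormal or Equicorrelated Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse collaborative regression fits two datasets to one response, using loss weights $a,b$, an agreement weight $c$ and one sparsity budget per dataset. Sun, Kong and Zhou proved that their gradient projection Newton algorithm reaches a local minimizer when the data are regular. We determine how close to the global optimum an efficient method can get when each dataset alone is easy. Fix positive rational weights and let $\rho=c/\sqrt{(a+c)(b+c)}$. For two datasets with orthonormal columns, we give a polynomial-time algorithm with ratio $1/(1-\rho)+\varepsilon$, and we prove that every fixed ratio below $1/(1-\rho)$ is NP-hard. For equicorrelated datasets, we find the exact threshold when the budgets are enlarged by fixed integer factors $m_1,m_2$. In particular, matching the original optimum takes polynomial time if $(1-1/m_1)(1-1/m_2)>\rho^2$ and is NP-hard under the reverse strict inequality. With the logistic loss and equicorrelated datasets, every constant ratio is NP-hard. The combined design has full column rank in all our hard instances.

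## 1 Introduction

When two kinds of measurements are taken on the same subjects, one can fit a predictor to each and penalize their disagreement [7, 9]. Sun, Kong and Zhou [17] gave each predictor its own sparsity budget, which leads to the sparse collaborative learning problem

$$
\begin{aligned}
\min_{\theta=(\theta_1;\theta_2)}\ & f(\theta):=\frac1n\Big[a\,\ell(\theta_1;X,y)+b\,\ell(\theta_2;Z,y)+\frac c2\|X\theta_1-Z\theta_2\|^2\Big]\\
\text{s.t.}\quad &\|\theta_1\|_0\le s_1,\quad \|\theta_2\|_0\le s_2 .
\end{aligned}\tag{1.1}
$$

Here $X\in\mathbb R^{n\times p_1}$ and $Z\in\mathbb R^{n\times p_2}$ are the datasets and $y$ is the response. The model is called SCoRe when $\ell(\theta;X,y)=\frac12\|y-X\theta\|^2$. It is called SLCoRe when $y\in\{0,1\}^n$ and

$$\ell(\theta;X,y)=\sum_{i}\big[\log(1+e^{(X\theta)_i})-y_i(X\theta)_i\big].$$

The gradient projection Newton algorithm (GPNA) of [17] converges to a local minimizer whenever $[X\ Z]$ is $(s_1+s_2)$-regular, meaning that any $s_1+s_2$ columns are independent. That result does not compare the limit with the optimal value $f^*$, and we ask how far it can be improved in this direction.

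For arbitrary data the question is obscured by the hardness of sparse regression on one dataset [8, 14]. We therefore consider datasets that are individually easy. A dataset is *orthonormal* if $X^\top X=I$, and *equicorrelated* if $X^\top X=\kappa I+\kappa'\mathbf 1\mathbf 1^\top$ with $\kappa>0$ and $\kappa'\ge0$. Best subset regression on such a dataset takes polynomial time, so any remaining difficulty comes from the agreement term.

Throughout, the weights $a,b,c$ are fixed positive rationals and $m=(m_1,m_2)$ is a fixed pair of positive integers. Complexity statements concern rational data. Suppose that an algorithm always returns $\theta$ with $\|\theta_j\|_0\le m_js_j$ for $j=1,2$. It has *ratio* $r$ if $f(\theta)\le rf^*$, and *excess ratio* $r$ if

$$f(\theta)-f^\circ\le r(f^*-f^\circ),$$

where $f^\circ$ is the unconstrained infimum. Since $0\le f^\circ\le f^*$, excess ratio $r$ implies ratio $\max\{1,r\}$. Put $\rho:=c/\sqrt{(a+c)(b+c)}$ and, for $0\le\tau<1$,

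$$
\Lambda_m(\tau):=\max_{(u,v)\ne0}\frac{u^2/m_1+v^2/m_2}{u^2+v^2-2\tau uv}
=\frac{2}{m_1+m_2-\sqrt{(m_1-m_2)^2+4\tau^2m_1m_2}}.\tag{1.2}
$$

The closest earlier results concern a single budget. Axiotis and Sviridenko [2] nearly match the sparse optimum after enlarging the budget by a factor of the order of the restricted condition number. Lin, Mirrokni and Woodruff [13] show that no smaller power of the condition number suffices, assuming a randomized Small-Set Expansion Hypothesis. These results fix the exponent but not the constant. To our knowledge, no approximation threshold was known for (1.1). Our contributions are the following.

I) For SCoRe with arbitrary data, ratio $\max\{1,\Lambda_m(\rho)+\varepsilon\}$ can be achieved with $O(1/\varepsilon)$ best subset regressions on each dataset separately (Theorem 3.1). For fixed $\varepsilon$ this takes polynomial time on orthonormal or equicorrelated datasets.

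II) Every fixed ratio below $\Lambda_m(\rho)$ is NP-hard for equicorrelated datasets. For $m=(1,1)$ the same holds for orthonormal datasets (Theorem 5.1). The threshold is then $1/(1-\rho)$, which equals $1+c/a$ when $a=b$. If the orthonormal datasets also satisfy $\|X^\top Z\|\le\delta$ for a fixed $\delta\in(0,1)$, the threshold for the excess ratio is $1/(1-\rho\delta)$. GPNA can miss this value by a factor approaching $1+\rho\delta$ (Example 3.1).

III) For SLCoRe with equicorrelated datasets and any fixed $m$, even ratio $2^{p_1}$ is NP-hard. This remains true when every single feature separates the two classes (Theorem 5.2).

The lower bounds in II) come from an NP-hard problem about indicator vectors near a subspace (Theorem 4.1). It plays the role that small-set expansion plays in [13]. Its proof follows the Smooth Label Cover reduction of Briët, Regev and Saket [6], which builds on [10]. We add a test that works at many scales simultaneously. Bhattiprolu [5] uses many scales, in a different way, to prove hardness of subspace distortion.

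Section 2 fixes notation and records two elementary facts. Section 3 presents the algorithm, Section 4 treats the subspace problem, and Section 5 derives the lower bounds. Section 6 lists what remains open.

## 2 Preliminaries

Let $\Sigma$ be the feasible set of (1.1), $[N]:=\{1,\dots,N\}$, and $\mathbf 1_S$ the indicator vector of $S$. A semicolon denotes vertical stacking, and all projectors are orthogonal. Write $(X_1,X_2):=(X,Z)$ and $(a_1,a_2):=(a,b)$.

For SCoRe we work with $F:=2nf$. If $\beta$ is an unconstrained minimizer, then

$$
F(\theta)=F(\beta)+G(\theta-\beta),\qquad G(d):=\sum_{j=1}^2(a_j+c)\|X_jd_j\|^2-2c\langle Xd_1,Zd_2\rangle .\tag{2.1}
$$

The equation $\nabla F(\beta)=0$ is a linear system in $y$ with matrix $[aX\ \ bZ]^\top$. Hence, if $[X\ Z]$ is square and nonsingular, any prescribed $\beta$ is the unconstrained minimizer for some $y$.

**Definition 2.1.** For $\delta\in[0,1]$, the datasets are *$\delta$-correlated* if $|\langle Xd_1,Zd_2\rangle|\le\delta\|Xd_1\|\|Zd_2\|$ for all $d_1,d_2$.

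Every pair is $1$-correlated. For orthonormal datasets the condition reads $\|X^\top Z\|\le\delta$. Equivalently, the restricted isometry constants of $[X\ Z]$ of all orders are at most $\delta$.

**Proposition 2.1.** *Let the datasets be $\delta$-correlated and let $r\ge\Lambda_m(\rho\delta)$. Define*

$$\mu_j:=\frac{a_j+c}{rm_j},\qquad M(d):=\sum_{j=1}^2\mu_j\|X_jd_j\|^2,\qquad L:=2r\max\{m_1,m_2\}.$$

*Then $L\ge2$ and $M\le G\le LM$.*

*Proof.* By (1.2), $r\ge1/m_1$, so $L\geq 2$. Put $u=\sqrt{a+c}\,\|Xd_1\|$ and $v=\sqrt{b+c}\,\|Zd_2\|$. Then $M(d)=(u^2/m_1+v^2/m_2)/r$ and

$$u^2+v^2-2\rho\delta uv\le G(d)\le2(u^2+v^2).$$

The claims follow from (1.2) and the definition of $L$. ∎

The next fact uses the ordering argument for symmetric sparse problems; compare [3].

**Proposition 2.2.** *If $X$ is equicorrelated, in particular if it is orthonormal, then $\min\{\|X\theta-w\|:\|\theta\|_0\le s\}$ can be solved in polynomial time.*

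*Proof.* Order the columns so that $X^\top w$ is non-increasing. Both $\|X\theta\|$ and $\|\theta\|_0$ are invariant under permutations of $\theta$. By the rearrangement inequality, some minimizer is non-increasing. Its support lies within the first $i$ and the last $s-i$ indices, for some $0\le i\le s$. It therefore suffices to solve $s+1$ least squares problems. ∎

## 3 Averaged Projection Algorithm

This section concerns SCoRe. A short projected gradient step minimizes a separable upper model of the objective. We instead minimize a separable lower model, built at a running average that need not be sparse. This produces a short list of candidates. The two blocks of the output may come from different candidates.

> **Algorithm 1.**
>
> **Input:** $\delta$-correlated data, a rational $r\ge\Lambda_m(\rho\delta)$ and an integer $K\ge1$. Let $M$ and $L$ be as in Proposition 2.1.
>
> 1. Compute an unconstrained minimizer $\beta$. Set $\bar\theta^0=u^0\in\arg\min_{\theta\in\Sigma}M(\theta-\beta)$.
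> 2. For $i=0,\dots,K-1$, set $\gamma_i=2/(i+40L^2)$ and
> $$u^{i+1}\in\arg\min_{\theta\in\Sigma}\ \langle\nabla F(\bar\theta^i),\theta\rangle+M(\theta-\bar\theta^i),\qquad \bar\theta^{i+1}=(1-\gamma_i)\bar\theta^i+\gamma_iu^{i+1}.$$
> 3. Consider all $\theta$ whose block $\theta_j$ is an average of $m_j$ of the vectors $u_j^0,\dots,u_j^K$, with repetitions allowed, for $j=1,2$. Return one, $\hat\theta$, with the least objective value.

**Remark 3.1.** We have $\nabla_jF(\bar\theta)=2X_j^\top\xi_j$, where $\xi_j=(a_j+c)X_j\bar\theta_j-a_jy-cX_{3-j}\bar\theta_{3-j}$. Block $j$ of Step 2 is thus the best subset regression of $X_j\bar\theta_j-\xi_j/\mu_j$ on $X_j$ alone. Step 1 separates in the same way. For orthonormal data, each regression is one hard thresholding. Step 3 needs at most $(K+1)^{m_1+m_2}$ evaluations of $f$.

### 3.1 Approximation guarantee

The proof applies the Frank–Wolfe recursion [11] to a relaxation over distributions on $\Sigma$. This is related to the perspective and Boolean relaxations of sparse ridge regression [15, 18]; see [19] for recent approximation algorithms for that problem. The averaging in Step 3 is Maurey's sampling method, as used in [16]. Sampling the two blocks independently removes the cross term of $G$, and this gives the sharp constant.

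**Theorem 3.1.** *The output of Algorithm 1 satisfies $\|\hat\theta_j\|_0\le m_js_j$ for $j=1,2$, and*

$$f(\hat\theta)-f^\circ\le r\Big(1+\frac{40L^3}{K}\Big)(f^*-f^\circ).$$

*In particular, for fixed $\delta$ and $\varepsilon>0$, excess ratio $\Lambda_m(\rho\delta)+\varepsilon$ is achievable in polynomial time on $\delta$-correlated equicorrelated datasets.*

*Proof.* Sparsity is immediate from Step 3. Let $g(\theta):=G(\theta-\beta)$, let $\theta^*$ solve (1.1), and put $\Delta:=g(\theta^*)$. The minimum is attained because $\Sigma$ is a finite union of subspaces.

Let $\nu_0$ be the point mass at $u^0$. Let $\nu_{i+1}$ be $(1-\gamma_i)\nu_i$ plus mass $\gamma_i$ at $u^{i+1}$. Then $\nu_i$ has mean $\bar\theta^i$. Define

$$\Phi_i:=g(\bar\theta^i)+\mathbb E_{u\sim\nu_i}M(u-\bar\theta^i).$$

Fix $i$ and write $h=u^{i+1}-\bar\theta^i$. The choice of $u^{i+1}$ and the inequality $M\le G$ give

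$$
g(\bar\theta^i)+\langle\nabla g(\bar\theta^i),h\rangle+M(h)\le g(\bar\theta^i)+\langle\nabla g(\bar\theta^i),\theta^*-\bar\theta^i\rangle+G(\theta^*-\bar\theta^i)=\Delta.\tag{3.1}
$$

By Cauchy–Schwarz for the form $G$,

$$|\langle\nabla g(\bar\theta^i),h\rangle|\le2\sqrt{g(\bar\theta^i)G(h)}\le2L\Phi_i+\frac{G(h)}{2L}.$$

Together with (3.1) and $M\ge G/L$, this yields

$$G(h)\le2L\Delta+4L^2\Phi_i.\tag{3.2}$$

The variance term of $\Phi_{i+1}$ equals $(1-\gamma_i)\,\mathbb E_{\nu_i}M(u-\bar\theta^i)+\gamma_i(1-\gamma_i)M(h)$. Expanding $g(\bar\theta^i+\gamma_ih)$ and using (3.1), we obtain

$$\Phi_{i+1}\le(1-\gamma_i)\Phi_i+\gamma_i\Delta+\gamma_i^2G(h).\tag{3.3}$$

We claim that $\Phi_i-\Delta\le40L^3\Delta/(i+40L^2)$. For $i=0$ this follows from

$$\Phi_0\le LM(u^0-\beta)\le LM(\theta^*-\beta)\le L\Delta.$$

If the claim holds for $i$, then $\Phi_i\le(1+L)\Delta$, and (3.2) gives $G(h)\le10L^3\Delta$. With $l=i+40L^2$, inequality (3.3) implies

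$$\Phi_{i+1}-\Delta\le40L^3\Delta\Big[\Big(1-\frac2l\Big)\frac1l+\frac1{l^2}\Big]\le\frac{40L^3\Delta}{l+1}.$$

This proves the claim.

Now draw $m_1+m_2$ independent samples from $\nu_K$. Let $\theta_1$ be the average of the first blocks of $m_1$ of them, and $\theta_2$ the average of the second blocks of the others. Then $\mathbb E\theta=\bar\theta^K$. The blocks are independent, so the cross term of $G(\theta-\bar\theta^K)$ has mean zero. Therefore

$$
\mathbb E\,g(\theta)=g(\bar\theta^K)+\sum_{j=1}^2\frac{a_j+c}{m_j}\,\mathbb E_{\nu_K}\|X_j(u_j-\bar\theta^K_j)\|^2
=g(\bar\theta^K)+r\,\mathbb E_{\nu_K}M(u-\bar\theta^K).
$$

The right side is at most $\max\{1,r\}\Phi_K$, and Step 3 examines every possible value of $\theta$. Hence

$$f(\hat\theta)-f^\circ\le\max\{1,r\}\Big(1+\frac{40L^3}{K}\Big)(f^*-f^\circ).\tag{3.4}$$

This proves the displayed bound for $r\ge1$. The running time follows from Remark 3.1 and Proposition 2.2. ∎

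**Remark 3.2 (restriction when $\Lambda_m<1$).** Inequality (3.4) contains $\max\{1,r\}$, so **Theorem 3.1 must be narrowed to $r\ge1$**, with excess ratio $\max\{1,\Lambda_m(\rho\delta)\}+\varepsilon$. We use only this form. Accordingly, the ratio in contribution I) is $\max\{1,\Lambda_m(\rho)\}+\varepsilon$. Likewise, "matching the original optimum" in the abstract is proved in the sense of ratio $1+\varepsilon$ for every fixed $\varepsilon>0$, and we do not prove ratio exactly $1$. The thresholds in Corollary 5.1 are infima and are unaffected.

### 3.2 Comparison with GPNA

Let $m=(1,1)$ and let $[X\ Z]$ be $(s_1+s_2)$-regular. GPNA never increases $f$ and converges to a local minimizer [17, Lemma 4.1 and Theorem 4.1]. Started at $\hat\theta$, it therefore converges to a local minimizer that also satisfies (3.4). From its usual starting point it can do worse.

**Example 3.1.** Let $a=b$, $0<\delta<1$, $\tau=\rho\delta$ and $s_1=s_2=1$. Take the orthonormal $4\times2$ datasets

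$$X=(I;0),\qquad Z=\big(\delta\,\mathrm{diag}(1,-1);\ \sqrt{1-\delta^2}\,I\big).$$

Choose $y$ so that $\beta_1=\beta_2=(w;1)$, where $0<w<(1+\tau)/(1-\tau)$. The Lipschitz constant of $\nabla f$ is $L_f=(a+c)(1+\tau)/4$.

Start GPNA at $0$ with initial trial step $\alpha_0\le1/L_f$, as holds for the default parameters of [17]. At $\theta_1=\theta_2=(0;x)$ with $0\le x\le1$, a gradient step of length $\alpha\le\alpha_0$ sends each block to

$$\Big(\alpha L_f\frac{1-\tau}{1+\tau}\,w;\ \ x+\alpha L_f(1-x)\Big).$$

The second entry lies in $[\alpha L_f,1]$ and exceeds the first, so the projection keeps it. A Newton step on this support sets $x=1$. Thus every iterate has $F-F(\beta)\ge2(a+c)(1-\tau)w^2$.

The feasible point $\theta_1=\theta_2=(w;0)$ has $F-F(\beta)=2(a+c)(1+\tau)$. The quotient of these two values approaches $(1+\tau)/(1-\tau)$ as $w$ approaches its upper limit. Algorithm 1 has excess ratio $1/(1-\tau)+\varepsilon$.

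## 4 Indicator Vectors near a Subspace

### 4.1 A test with many scales

Let $J,R\ge1$ be integers, $q_j:=16^j$ for $j\in[J]$, and $B:=16^J$. Let $D$ be a positive multiple of $B^R$. Let $\Omega_j$ consist of $q_jD/q_j^R$ disjoint copies of $[q_j]^R$, so that $|\Omega_j|=q_jD$. Let $\Omega$ be the disjoint union of the $\Omega_j$.

For $x\in\mathbb R^R$, define $h_x\in\mathbb R^\Omega$ by

$$h_x(\omega):=\sum_{i=1}^Rx_i\big(\mathbb 1[\omega_i=1]-1/q_j\big),\qquad\omega\in\Omega_j.$$

Put $T_i:=\{\omega\in\Omega:\omega_i=1\}$ and $H:=D\sum_j(1-1/q_j)$. Note that $H\ge D(J-1/15)$. Call $x$ *spread* if $\|x\|_\infty\le\|x\|/\sqrt B$.

For a standard basis vector, $h_x$ is close to an indicator vector. For a spread vector, $h_x$ has a different typical magnitude on each $\Omega_j$, so an indicator vector can correlate with only a few of these parts.

**Lemma 4.1.** *The following statements hold.*

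1) *$\langle\mathbf 1,h_x\rangle=0$, $\|h_x\|^2=H\|x\|^2$, $|T_i|=JD$ and $\langle\mathbf 1_{T_i},h_{e_i}\rangle=H$.*

2) *If $x$ is spread, then $|\langle\mathbf 1_T,h_x\rangle|\le5\sqrt{D|T|}\,\|x\|$ for every $T\subseteq\Omega$.*

*Proof.* 1) Under the uniform measure on $\Omega_j$, the variables $\mathbb 1[\omega_i=1]-1/q_j$ are independent and centered, with variance $(1-1/q_j)/q_j$. Also $|T_i\cap\Omega_j|=D$. Summing over $j$ gives the four identities.

2) We may assume that $\|x\|=1$ and $z:=|T|/D>0$. The variables above have second and fourth moments at most $1/q_j$. Hence, on $\Omega_j$,

$$\mathbb Eh_x^2\le\frac1{q_j},\qquad\mathbb Eh_x^4\le\frac3{q_j^2}+\frac{\|x\|_\infty^2}{q_j}\le\frac4{q_j^2}.$$

The Cauchy–Schwarz and Hölder inequalities give

$$
\sum_{\omega\in T\cap\Omega_j}|h_x(\omega)|\le\min\Big\{D\sqrt{q_j},\ |T|^{3/4}\Big(\frac{4D}{q_j}\Big)^{1/4}\Big\}
=\sqrt{D|T|}\,\min\Big\{\Big(\frac{q_j}z\Big)^{1/2},\ \sqrt2\Big(\frac z{q_j}\Big)^{1/4}\Big\}.
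$$

Use the first bound when $q_j\le z$ and the second otherwise. The two geometric series sum to at most $4/3+2\sqrt2<5$. ∎

### 4.2 The reduction

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\sigma:V\to[R]$ satisfies $e=(u,v)$ if $\pi_{eu}(\sigma(u))=\pi_{ev}(\sigma(v))$. We use the following variant of Khot's construction [12], due to [10] and stated as Theorem 2.1 in the arXiv version of [6].

**Lemma 4.2** ([6, 10]). *For all $\zeta,\gamma>0$ there are integers $R,R'$ depending on $(\zeta,\gamma)$, and $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $\zeta$ fraction, even when:*

1) *for every $v$ and all labels $i\ne i'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;*

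2) *every fiber of every $\pi_{ev}$ has at most $t$ elements;*

3) *every $V'\subseteq V$ spans at least $\frac12(|V'|/|V|)^2|E|$ edges.*

**Theorem 4.1.** *Fix $\eta\in(0,1)$. Consider inputs consisting of a perfect square $N$, a rational $N\times N$ projector $P$ with $P\mathbf 1=0$, and an integer $k$ with $1/\eta\le k\le\eta N$. It is NP-hard to distinguish the following cases.*

- *YES: $\|P\mathbf 1_S\|^2\ge(1-\eta)k$ for some $S\subseteq[N]$ with $|S|=k$.*
- *NO: $\|P\mathbf 1_S\|^2\le\eta k$ for every $S\subseteq[N]$ with $|S|\le k$.*

*Proof.* Choose constants in the order

$$\xi=\frac{\sqrt\eta}4,\quad J=\Big\lceil\frac{36}{\xi^2}\Big\rceil,\quad C=\frac{\sqrt B}\xi,\quad\zeta=\frac1{64C^{12}},\quad t=t(\zeta),\quad\gamma=\frac1{1024C^{12}t^4},$$

where $B=16^J$. Take an instance from Lemma 4.2 and set $D=B^R|V|\sum_jq_j$.

The coordinate set is $V\times\Omega$, so $N=B^R(|V|\sum_jq_j)^2$ is a perfect square. Let $k=JD|V|$. Then $J\le k\le N/J$ and $J\ge1/\eta$.

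Let $\mathcal H$ be the space of families $(x_v)_{v\in V}$ of vectors in $\mathbb R^R$ satisfying

$$\sum_{i\in\pi_{eu}^{-1}(l)}x_u(i)=\sum_{i\in\pi_{ev}^{-1}(l)}x_v(i)\qquad\text{for all }e=(u,v)\in E,\ l\in[R'].\tag{4.1}$$

Let $P$ project onto $\{(h_{x_v})_{v\in V}:(x_v)\in\mathcal H\}$. It is rational and computable in polynomial time. Lemma 4.1 gives $P\mathbf 1=0$.

*Completeness.* Suppose that $\sigma$ satisfies all edges. Then $(e_{\sigma(v)})_v\in\mathcal H$. The set $S=\bigcup_v\{v\}\times T_{\sigma(v)}$ has size $k$. Testing $\mathbf 1_S$ against $(h_{e_{\sigma(v)}})_v$ gives

$$\|P\mathbf 1_S\|^2\ge\frac{(H|V|)^2}{H|V|}\ge\Big(1-\frac1{15J}\Big)k\ge(1-\eta)k.$$

*Soundness.* Suppose that $|S|\le k$ and $\|P\mathbf 1_S\|^2>\eta k$. We find a labeling that satisfies a $\zeta$ fraction of the edges.

Choose $(x_v)\in\mathcal H$ with $\mathbb E_v\|x_v\|^2=1$ such that $(h_{x_v})_v$ is a positive multiple of $P\mathbf 1_S$. Here $v$ is uniform on $V$. Let $S_v\subseteq\Omega$ be the section of $S$ at $v$, and put

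$$z_v:=\frac{|S_v|}{JD},\qquad\phi_v:=\frac{\langle\mathbf 1_{S_v},h_{x_v}\rangle}{\sqrt{JDH}}.$$

Then $z_v\le B$, $\mathbb E_vz_v\le1$ and $\phi_v\le\sqrt{z_v}\,\|x_v\|$. Moreover,

$$\mathbb E_v\phi_v=\|P\mathbf 1_S\|/\sqrt k>4\xi.$$

Each of the following classes of vertices contributes at most $\xi$ to $\mathbb E_v\max\{\phi_v,0\}$.

- Vertices with $x_v$ spread. Lemma 4.1 gives $\phi_v\le5\sqrt{D/H}\sqrt{z_v}\|x_v\|\le\xi\sqrt{z_v}\|x_v\|$, and $\mathbb E_v\sqrt{z_v}\|x_v\|\le1$.
- Vertices with $\|x_v\|<\xi$. Here $\phi_v\le\xi\sqrt{z_v}$.
- Vertices with $\|x_v\|>C$. Here $\phi_v\le\sqrt B\|x_v\|^2/C=\xi\|x_v\|^2$.

The set $V'$ of remaining vertices therefore contributes more than $\xi$. By Cauchy–Schwarz it contributes at most $\sqrt{B|V'|/|V|}$. Thus

$$|V'|\ge|V|/C^2,\qquad\text{and}\qquad\|x_v\|\le C,\quad\|x_v\|_\infty\ge1/C\quad\text{for }v\in V'.$$

We now decode as in [6]. For $v\in V'$, let

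$$A_v:=\{i:|x_v(i)|\ge1/(2C)\},\qquad A_v':=\{i:|x_v(i)|\ge1/(4Ct)\}.$$

Then $1\le|A_v|\le4C^4$ and $|A_v'|\le16C^4t^2$. Call an edge $e$ inside $V'$ *good* if $\pi_{ev}$ is injective on $A'_v$ for both endpoints $v$. By regularity and properties 1) and 3), the good edges form a fraction of $E$ that is at least

$$\frac1{2C^4}-\gamma(16C^4t^2)^2=\frac1{4C^4}.$$

Let $e=(u,v)$ be good. Pick $i$ with $|x_u(i)|\ge1/C$ and put $l=\pi_{eu}(i)$. On each side of (4.1), the labels outside the corresponding set $A'$ contribute at most $1/(4C)$ in absolute value, by property 2). Each side has at most one label inside that set. The left side thus has absolute value at least $3/(4C)$, and so the right side contains a label of $A_v$.

Label each $v\in V'$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $1/(16C^8)$. Some labeling therefore satisfies at least a fraction $1/(64C^{12})=\zeta$ of the edges. ∎

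## 5 Lower Bounds

We encode a projector $P$ in the relative position of two datasets, so that neither dataset's own Gram matrix depends on $P$. For $\delta\in[0,1]$, let

$$U:=\begin{pmatrix}I\\0\end{pmatrix},\qquad W_\delta:=\begin{pmatrix}\delta P\\ \sqrt{1-\delta^2}\,P+I-P\end{pmatrix}.\tag{5.1}$$

Then $U^\top U=W_\delta^\top W_\delta=I$ and $U^\top W_\delta=\delta P$. For $\delta<1$, the square matrix $[U\ W_\delta]$ is nonsingular.

Call $\delta$ *admissible* if $\delta=(l^2-1)/(l^2+1)$ for a rational $l>1$. Such values are dense in $(0,1)$ and make $W_\delta$ rational. An admissible $\delta\ge1-\epsilon$ can be written with $O(\log(2/\epsilon))$ bits.

### 5.1 SCoRe model

Define

$$
\begin{aligned}
G_\delta(u,v)&:=(a+c)\|u\|^2+(b+c)\|v\|^2-2c\delta\,u^\top Pv,\\
Q_j(u)&:=a_j\|Pu\|^2+(a_j+c)\|(I-P)u\|^2.
\end{aligned}
$$

**Lemma 5.1.** *For every projector $P$, all vectors $u,v$ and every index set $S$,*

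$$G_\delta(u,v)\ge Q_1(u)+Q_2(v),\qquad\langle\mathbf 1_S,u\rangle^2\le Q_j(u)\Big(\frac{\|P\mathbf 1_S\|^2}{a_j}+\frac{|S|}{a_j+c}\Big).$$

*Proof.* The first inequality follows from $2\delta u^\top Pv\le\|Pu\|^2+\|Pv\|^2$. For the second, write

$$\langle\mathbf 1_S,u\rangle=\langle P\mathbf 1_S,Pu\rangle+\langle\mathbf 1_S,(I-P)u\rangle$$

and apply Cauchy–Schwarz with weights $a_j$ and $a_j+c$. ∎

**Theorem 5.1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for SCoRe achieves any of the following, even when $[X\ Z]$ has full column rank.*

1) *A fixed ratio $r<\Lambda_m(\rho)$ on equicorrelated datasets.*

2) *A fixed ratio $r<1/(1-\rho)$ on orthonormal datasets, with $m=(1,1)$.*

3) *A fixed excess ratio $r<1/(1-\rho\delta)$ on $\delta$-correlated orthonormal datasets, with $m=(1,1)$ and any fixed $\delta\in(0,1)$.*

*Proof.* We may assume that $r>0$. In 3), decrease $\delta$ slightly so that it is admissible and the inequality on $r$ still holds. Put $\delta_0=\delta$ in 3), and $\delta_0=1$ in 1) and 2).

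The maximum in (1.2) is attained with $u,v>0$. Substituting $u=\sqrt{a+c}\,\lambda_1$ and $v=\sqrt{b+c}\,\lambda_2$, we find positive rationals $\lambda_1,\lambda_2$ with $r\Gamma_{\rm yes}<\Gamma_{\rm no}$, where

$$\Gamma_{\rm yes}:=\sum_j(a_j+c)\lambda_j^2-2c\delta_0\lambda_1\lambda_2,\qquad\Gamma_{\rm no}:=\sum_j\frac{(a_j+c)\lambda_j^2}{m_j}.$$

Take $(P,k)$ from Theorem 4.1. Implied constants below depend only on $a,b,c,m,\lambda_1,\lambda_2$. The *cost* of a point means $F$ in 1) and 2), and $F-2nf^\circ$ in 3). We build instances with two properties.

- In the YES case, some feasible point costs at most $k(\Gamma_{\rm yes}+O(\eta))$.
- In the NO case, every point with $\|\theta_j\|_0\le m_js_j$ for $j=1,2$ costs at least $k(\Gamma_{\rm no}-O(\eta))$.

For a small enough fixed $\eta$, the cost of the algorithm's output then distinguishes the two cases.

**1)** Choose an admissible $\delta\ge1-\eta$ and set

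$$X=(\mathbf 1^\top;\lambda_1U),\qquad Z=(\mathbf 1^\top;\lambda_2W_\delta),\qquad y=(k;0),\qquad s_1=s_2=k.$$

We have $X_j^\top X_j=\lambda_j^2I+\mathbf 1\mathbf 1^\top$, and $[X\ Z]$ has full column rank. The objective is

$$F(\theta)=\sum_ja_j(k-\mathbf 1^\top\theta_j)^2+c(\mathbf 1^\top\theta_1-\mathbf 1^\top\theta_2)^2+G_\delta(\lambda_1\theta_1,\lambda_2\theta_2).$$

In the YES case, $\theta_1=\theta_2=\mathbf 1_S$ costs at most $k(\Gamma_{\rm yes}+4c\lambda_1\lambda_2\eta)$.

In the NO case, let $S_j$ be the support of $\theta_j$. Splitting it into $m_j$ sets of size at most $k$ shows that $\|P\mathbf 1_{S_j}\|^2\le m_j^2\eta k$. Since $k=(k-\mathbf 1^\top\theta_j)+\langle\mathbf 1_{S_j},\theta_j\rangle$, Lemma 5.1 and Cauchy–Schwarz give

$$k^2\le\Big[a_j(k-\mathbf 1^\top\theta_j)^2+\lambda_j^2Q_j(\theta_j)\Big]\Big[\frac1{a_j}+\frac{m_j^2\eta k}{a_j\lambda_j^2}+\frac{m_jk}{(a_j+c)\lambda_j^2}\Big].$$

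As $1\le\eta k$, the first bracket is at least $k\big((a_j+c)\lambda_j^2/m_j-O(\eta)\big)$. By Lemma 5.1, $F(\theta)$ is at least the sum of the first brackets over $j$. This is the required bound.

**2)** In $\mathbb R^{N+1}$, consider the rational orthonormal vectors $e=(\mathbf 1/\sqrt N;0)$ and $e'=(0;1)$. Define

$$\tilde P=\mathrm{diag}(P,0)+ee^\top+e'e'^\top,\qquad\mathcal R=I-(e-e')(e-e')^\top.$$

Since $P\mathbf 1=0$, the matrix $\tilde P$ is a projector. The reflection $\mathcal R$ exchanges $e$ and $e'$, and

$$\tilde P\mathcal R=\mathcal R\tilde P=\mathrm{diag}(P,0)+ee'^\top+e'e^\top.\tag{5.2}$$

In this part, form $U,W_\delta,G_\delta,Q_j$ from $\tilde P$. Put $w_1=\sqrt N(\lambda_1e+\lambda_2e')$ and $w_2=\mathcal Rw_1$. The first $N$ entries of $w_j$ all equal $\lambda_j$. Set

$$X=U,\qquad Z=W_\delta\mathcal R,\qquad y=Uw_1,\qquad s_1=s_2=N+1-k.$$

Both datasets are orthonormal. Write $F_\delta$ for the objective.

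First take $\delta=1$. Since $\tilde Pw_1=w_1$, we have $y=Xw_1=Zw_2$. Hence $F_1(\theta)=G_1(d_1,\mathcal Rd_2)$, where $d_j=w_j-\theta_j$.

In the YES case, take $d_j=\lambda_j\mathbf 1_S$, which makes $\theta$ feasible. By (5.2), $\mathbf 1_S^\top\tilde P\mathcal R\mathbf 1_S\ge(1-\eta)k$. Thus $F_1(\theta)\le k(\Gamma_{\rm yes}+O(\eta))$.

In the NO case, each block $\theta_j$ of a feasible point vanishes on some $S_j\subseteq[N]$ of size $k-1$. Therefore

$$\langle\mathbf 1_{S_j},d_j\rangle=\lambda_j(k-1),\qquad\|\tilde P\mathbf 1_{S_j}\|^2\le\eta k+k^2/N\le2\eta k.$$

Also $Q_2(\mathcal Rd_2)=Q_2(d_2)$ by (5.2). Lemma 5.1 now gives

$$F_1(\theta)\ge\sum_j\frac{\lambda_j^2(k-1)^2}{2\eta k/a_j+k/(a_j+c)}\ge k(\Gamma_{\rm no}-O(\eta)).$$

To obtain full column rank, pass to an admissible $\delta\ge1-\eta/N$. All inner products among $y$ and the columns of $X$ and $Z$ are affine in $\delta$. Hence $F_\delta=\delta F_1+(1-\delta)F_0$. We have $F_0\ge0$ everywhere, and $F_0=O(N)$ at the YES point. Both bounds therefore persist.

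**3)** Set $X=U$, $Z=W_\delta$ and $s_1=s_2=N-k$, using $P$ itself. These datasets are orthonormal and $\delta$-correlated. Choose $y$ so that the unconstrained minimizer has blocks $\beta_j=\lambda_j\mathbf 1$. By (2.1), the cost is $G_\delta(d_1,d_2)$ with $d_j=\beta_j-\theta_j$.

In the YES case, $d_j=\lambda_j\mathbf 1_S$ gives a feasible point of cost at most $k(\Gamma_{\rm yes}+O(\eta))$.

In the NO case, each block $\theta_j$ of a feasible point vanishes on a set $S_j$ of size $k$. Then $\langle\mathbf 1_{S_j},d_j\rangle=\lambda_jk$ and $\|P\mathbf 1_{S_j}\|^2\le\eta k$. By Lemma 5.1, the cost is at least $k(\Gamma_{\rm no}-O(\eta))$. ∎

**Remark 5.1.** In part 1), $s_j\le\eta p_j$. In parts 2) and 3), we can also arrange $s_j\ll p_j$. Append samples with response zero, each carrying one new unit column of $X$ or $Z$. A new coefficient only adds a positive multiple of its square to $F$, so the bounds are unchanged.

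**Corollary 5.1.** *Assume $\mathrm P\ne\mathrm{NP}$. For SCoRe, the infimum of the ratios achievable in polynomial time is*

1) *$\max\{1,\Lambda_m(\rho)\}$ on equicorrelated datasets;*

2) *$1/(1-\rho)$ on orthonormal datasets with $m=(1,1)$.*

*For $m=(1,1)$ and $0<\delta<1$, the infimum of the excess ratios achievable on $\delta$-correlated orthonormal datasets is $1/(1-\rho\delta)$.*

*Proof.* Combine (3.4), Proposition 2.2 and Theorem 5.1. No ratio below $1$ is possible, because a nonzero $y$ orthogonal to all columns gives $f^*=f^\circ>0$. ∎

By (1.2), $\Lambda_m(\rho)\le1$ exactly when the form $(1-1/m_1)u^2+(1-1/m_2)v^2-2\rho uv$ is positive semidefinite. So, if $\mathrm P\ne\mathrm{NP}$, ratio $1+\varepsilon$ is achievable on equicorrelated datasets for every fixed $\varepsilon>0$ if and only if

$$\Big(1-\frac1{m_1}\Big)\Big(1-\frac1{m_2}\Big)\ge\frac{c^2}{(a+c)(b+c)}.$$

In particular, both budgets must be enlarged. If $m_1=1$, taking $v=\rho u$ in (1.2) shows that the threshold is at least $1/(1-\rho^2)$ for every $m_2$.

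### 5.2 SLCoRe model

The logistic loss has no uniform positive lower bound on its curvature, and no analogue of (3.4) holds in polynomial time unless $\mathrm P=\mathrm{NP}$. We use the following result of [4], in the form given in [1]. For every constant $C\geq1$, given $N$ subsets of a ground set and an integer $k\le N$, it is NP-hard to distinguish these cases:

- YES: some $k$ of the sets partition the ground set.
- NO: every cover uses more than $Ck$ sets.

**Theorem 5.2.** *Fix $m$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for SLCoRe has a constant ratio, or even ratio $2^{p_1}$. This holds when both datasets are equicorrelated, $[X\ Z]$ has full column rank, and every column separates the two classes.*

*Proof.* Take a cover instance with $C=m_1$ and element-by-set incidence matrix $A$. Let $P$ project onto the kernel of $kA-\mathbf 1\mathbf 1^\top$. Choose an admissible $\delta\ge1-4^{-N}$. With $\mathbf E$ the $2N\times N$ all-ones matrix, set

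$$X=\begin{pmatrix}U+2\mathbf E\\U-2\mathbf E\end{pmatrix},\qquad Z=\begin{pmatrix}W_\delta+2\mathbf E\\W_\delta-2\mathbf E\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad s_1=s_2=k.$$

Here $n=4N$ and $X^\top X=Z^\top Z=2I+16N\mathbf 1\mathbf 1^\top$. The two halves of $[X\ Z]$ sum to $2[U\ W_\delta]$, so the columns are independent. The entries of $U$ and $W_\delta$ lie in $[-1,1]$. Hence each column of $X$ and $Z$ is at least $1$ on class $1$ and at most $-1$ on class $0$.

In the YES case, the partition $S$ satisfies $P\mathbf 1_S=\mathbf 1_S$. Take $\theta_1=\theta_2=(2N/k)\mathbf 1_S$. All margins are at least $2N$, and $\|X\theta_1-Z\theta_2\|^2=16(1-\delta)N^2/k$. Thus

$$f^*\le(a+b)e^{-2N}+2cN(1-\delta)\le(a+b+2cN)\,4^{-N}.$$

In the NO case, let $\|\theta_1\|_0\le m_1k$ and $T=\mathbf 1^\top\theta_1$. The sets in the support of $\theta_1$ miss some element $i$. The vector $w=\mathbf 1-kA_{i:}^\top$ satisfies $Pw=0$, $\langle w,\theta_1\rangle=T$ and $\|w\|^2\le k^2N$. Consequently, for every $\theta_2$,

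$$\|X\theta_1-Z\theta_2\|^2\ge2\|U\theta_1-W_\delta\theta_2\|^2\ge2\|(I-P)\theta_1\|^2\ge\frac{2T^2}{k^2N}.$$

The margins of $\theta_1$ come in pairs $2T\pm(U\theta_1)_l$. By convexity, its average loss is at least $\log(1+e^{-2T})$. Treating $T\le1$ and $T>1$ separately gives

$$f(\theta)\ge\min\Big\{\frac a{10},\ \frac c{4k^2N^2}\Big\}.$$

For all large $N$, this exceeds $2^N$ times the YES bound, and $p_1=N$. Instances with bounded $N$ can be decided by enumeration. ∎

## 6 Conclusions and Future work

For SCoRe with fixed weights and regular orthonormal or equicorrelated data, the local convergence theorem for GPNA can be strengthened. A starting point computed in polynomial time makes the limit optimal up to the factor $1/(1-\rho)+\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the constant $1/(1-\rho)$ under the same budgets, although each dataset alone can be handled exactly.

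Several questions remain. For orthonormal datasets with enlarged budgets we have only the upper bound (3.4), and we do not treat non-integer budget factors. Our lower bounds fix $(a,b,c)$, so they do not cover weights that vary with the budgets, as in the experiments of [17]. Finally, the instances in Theorem 5.2 are nearly rank deficient, and the threshold for SLCoRe on well-conditioned data is open.
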